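\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\widehat{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathbf{e}}

\title{Approximate Least-Favorable Distributions and\\ Nearly Optimal Tests via Mass Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of testing $M$ null distributions against one alternative. Aradillas Fern\'andez, Blanchet, Montiel Olea, Qiu, Stoye, and Tan (2025) showed that stochastic mirror descent on the Lagrange multipliers yields an approximate least-favorable distribution and a nearly optimal test. We give a short, self-contained proof. Their update multiplies a vector of weights and then discards any total mass above one. Summing the update once in levels and once in logarithms gives two telescoping identities, which we compare using $\ln y\le y-1$. This replaces the convergence theory of mirror descent, including strong convexity, Pinsker's inequality, and the inequality for Bregman projections. The algorithm, its tuning, and its error tolerance are unchanged, and the failure probability of the main theorem falls from $e^{-\Omega^2}$ to $e^{-8\Omega^2}$.
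\end{abstract}

\section{Introduction}

Suppose that an observation $Y$ is to be used to decide between
\begin{equation}\label{eq:testing}
\mathbf H_0:\ Y\text{ has one of the densities }f_1,\dots,f_M
\qquad\text{\emph{vs.}}\qquad
\mathbf H_1:\ Y\text{ has density }g .
\end{equation}
The best test of level $\alpha$ compares $g$ with a \emph{least-favorable} mixture of the null densities. Elliott, M\"uller, and Watson (2015) proposed searching for that mixture by raising the weight of each null under which the current test rejects too often.

Aradillas Fern\'andez, Blanchet, Montiel Olea, Qiu, Stoye, and Tan (2025), henceforth ABMQST, recognized a variant of this search as \emph{stochastic mirror descent} (S-MD). Their main theorem says that it finds an approximate least-favorable distribution in a number of steps logarithmic in $M$, even with one simulated draw per null in each step. Their proof verifies that negative entropy is a mirror map, derives its strong convexity on their domain from Pinsker's inequality, and bounds a Bregman radius. It then imports the general regret bound for mirror descent from Bubeck (2015) and adds a martingale inequality. We are interested in how much of this is needed.

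Our first contribution (Lemma \ref{lem:mass}) replaces all of these steps but the last by a direct count. After rescaling, the multipliers are weights whose total is at most one. The mass that the updates create either remains at the end or has been discarded along the way. The same two amounts limit how much any single coordinate can have been multiplied. Writing down these two facts proves the regret bound.

Our second contribution (Theorem \ref{thm:lfd}) is the resulting proof of the main theorem of ABMQST, under their hypotheses and with their tolerance. We use none of their lemmas and prove the one tail bound that we need. The draws may be arbitrarily dependent across the null distributions.

Finally, the same argument gives their size and power bounds for the average test (Theorem \ref{thm:test}). Two qualifications apply to this companion result. Their statement omits the condition $\alpha<1/2$, which their proof uses, and it is false for unrestricted $\alpha$ (Remark \ref{rem:alpha}). Their proof also treats the $M+1$ inequalities one at a time. We prove that version in full. Section \ref{sec:joint} obtains the inequalities simultaneously, at their stated confidence level, under either of two extra conditions.

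\medskip
\noindent{\scshape Related Literature:} The dual program goes back to Krafft and Witting (1967). The routine, the guarantees, and the way of deducing them from a regret bound are due to ABMQST, whose treatment of sampling error follows Nemirovski, Juditsky, Lan, and Shapiro (2009). Our tail bound is the classical argument of Hoeffding (1963) and Azuma (1967).

Comparing one weight with the total weight is the standard analysis of multiplicative weights; see Littlestone and Warmuth (1994), Freund and Schapire (1997), and, for primal and dual averages in packing problems, Young (1995). Aradillas Fern\'andez (2026) uses it for conditionally similar tests. That paper, like Montiel Olea and Zubova (2026), optimizes over the probability simplex. In problem \eqref{eq:testing} the sum of the multipliers is a critical value that must also be learned, and the routine renormalizes only in some steps. The simplex argument therefore does not apply as it stands.

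The closest general technique uses unnormalized relative entropy as a potential (Kivinen and Warmuth, 1997), together with the Pythagorean inequality for Bregman projections (Herbster and Warmuth, 2001); see also the local-norm bounds in Orabona (2019). Our two identities can be viewed as that potential, evaluated at a vertex and split in two, and we claim no new principle of online learning. The gain is that no property of a divergence has to be established. Telescoping a multiplier to bound an average constraint violation is also familiar from Nedi\'c and Ozdaglar (2009).

\medskip
\noindent{\scshape Outline:} Section \ref{sec:notation} sets up the problem and Section \ref{sec:main} states the results. Section \ref{sec:example} evaluates the bounds in an example, Section \ref{sec:joint} treats simultaneous guarantees, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:main} proves the main results. Appendix \ref{app:joint} is needed only for Section \ref{sec:joint}.

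\section{Notation and Statement of the Problem}\label{sec:notation}

\subsection{Statement of the Hypothesis Testing Problem}

All densities in \eqref{eq:testing} are taken with respect to a $\sigma$-finite measure $\nu$ on a sample space $\mathcal Y$. A \emph{test} is a measurable map $\varphi:\mathcal Y\to[0,1]$. Its \emph{size} is $\max_m\int\varphi f_m\,d\nu$ and its \emph{power} is $\int\varphi g\,d\nu$. We write $\ev_m$ for the $m$-th unit vector of $\R^M$, $\one$ for the vector of ones, and $z_+=\max\{z,0\}$.

\subsection{Primal and Dual Problems}

The primal problem is to maximize power among tests of size at most $\alpha$. For multipliers $\kappa\in\R^M_+$, its Lagrangian, dual function, and dual value are
\[
L(\varphi,\kappa)\equiv\int\varphi g\,d\nu-\sum_{m=1}^M\kappa_m\Big(\int\varphi f_m\,d\nu-\alpha\Big),
\quad f(\kappa)\equiv\sup_\varphi L(\varphi,\kappa),
\quad \bar v\equiv\inf_{\kappa\in\R_+^M}f(\kappa).
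\]
A test of size at most $\alpha$ has power at most $L(\varphi,\kappa)\le f(\kappa)$ for every $\kappa$, and hence at most $\bar v$. No further duality is needed. Define the Neyman--Pearson test $\varphi_\kappa$ as the indicator of $\{g>\sum_m\kappa_mf_m\}$, and let
\[
\X\equiv\{\kappa\in\R_+^M:\|\kappa\|_1\le1/\alpha\}.
\]

\begin{lemma}\label{lem:dual}
The function $f$ is convex, $f(\kappa)=L(\varphi_\kappa,\kappa)$, and $f(\kappa^*)=\bar v$ for some $\kappa^*\in\X$.
\end{lemma}
\begin{proof}See Section \ref{app:dual}.\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Stochastic Mirror Descent}

In epoch $t=1,\dots,T$ the routine holds multipliers $\kappa_t$ and simulates observations $Y^{(t)}_{m,n}$. Let $\F_t$ be generated by the draws of the first $t$ epochs. We assume only that, given $\F_{t-1}$ and for each $m$, the draws $Y^{(t)}_{m,1},\dots,Y^{(t)}_{m,N}$ are i.i.d.\ with density $f_m$. The true and simulated rejection rates are
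\[
p_{t,m}\equiv\int\varphi_{\kappa_t}f_m\,d\nu,\qquad
\hat p_{t,m}\equiv\frac1N\sum_{n=1}^N\varphi_{\kappa_t}\big(Y^{(t)}_{m,n}\big).
\]
Put $\G_t\equiv\alpha\one-\hat p_t$, which ABMQST denote by $\G_N(\kappa_t)$, and $\Delta_t\equiv\hat p_t-p_t$.

Let $\Phi(\kappa)=\sum_m\kappa_m\ln\kappa_m$. Given a step size $\eta>0$, the S-MD routine takes $\kappa_1$ to minimize $\Phi$ and $\kappa_{t+1}$ to minimize
\begin{equation}\label{eq:prox}
\eta\,\G_t^\top\kappa+\Phi(\kappa)-\Phi(\kappa_t)-\nabla\Phi(\kappa_t)^\top(\kappa-\kappa_t),
\end{equation}
in both cases over the strictly positive vectors in $\X$. Its outputs are
\[
\bar\kappa_T\equiv\frac1T\sum_{t=1}^T\kappa_t,\qquad
\bar\varphi_T\equiv\frac1T\sum_{t=1}^T\varphi_{\kappa_t}.
\]
The vector $\kappa_{T+1}$ enters only the analysis. We use $\Phi$ once, to recover the explicit form of the iterates found by ABMQST.

\begin{thm}\label{thm:update}
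If $M>e/\alpha$, then $\kappa_1=\one/(\alpha M)$ and
\[
\kappa_{t+1,m}=\frac{\kappa_{t,m}\,e^{-\eta\G_{t,m}}}{\max\big\{1,\ \alpha\sum_j\kappa_{t,j}\,e^{-\eta\G_{t,j}}\big\}} .
\]
\end{thm}
\begin{proof}See Section \ref{app:update}.\end{proof}

\subsection{Approximate Solutions to the Dual Problem}

Fix $\epsilon>0$, $\Omega>0$, and $N\ge1$. Our hypotheses are
\begin{equation}\label{eq:tuning}
0<\alpha<\tfrac12,\qquad M>\frac e\alpha,\qquad
T\ge\frac{4(1-\alpha)^2}{\alpha^2\epsilon^2}\ln M,\qquad
\eta=\frac{\alpha\epsilon}{2(1-\alpha)^2}.
\end{equation}
ABMQST obtain $T$ by rounding up this lower bound. Their tolerance is $\epsilon+\gamma$, where
\begin{equation}\label{eq:gamma}
\gamma\equiv\frac{2\Omega\,\epsilon}{\sqrt{\ln(M)N(1-\alpha)^2}},
\qquad\text{so that}\qquad \alpha^2\gamma^2NT\ge16\,\Omega^2 .
\end{equation}

\begin{definition}[ABMQST]
A probability vector $\lambda\in\R^M_+$ is an \emph{$\epsilon$-least favorable distribution} when $f(c\lambda)\le\bar v+\epsilon$ for some $c>0$.
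\end{definition}

The two parts of the tolerance come from two lemmas. The first holds whatever the draws are.

\begin{lemma}[Mass balance]\label{lem:mass}
Under \eqref{eq:tuning}, in every run and for every $\kappa\in\X$,
\[
\frac1T\sum_{t=1}^T\G_t^\top(\kappa_t-\kappa)\le\epsilon .
\]
\end{lemma}
\begin{proof}See Section \ref{app:mass}.\end{proof}

\begin{lemma}\label{lem:tail}
Let $h_t\in\R^M$ be $\F_{t-1}$-measurable with $\|h_t\|_1\le K$, where $K>0$ is a constant. For every $r>0$,
\[
\Pr\Big[\frac1T\sum_{t=1}^Th_t^\top\Delta_t\ge r\Big]\le\exp\big(-2NTr^2/K^2\big).
\]
\end{lemma}
\begin{proof}See Section \ref{app:tail}.\end{proof}

We can now state the main theorem. It is Theorem 2 of ABMQST, with $e^{-8\Omega^2}$ in place of $e^{-\Omega^2}$.

\begin{thm}\label{thm:lfd}
Under \eqref{eq:tuning}, with probability at least $1-e^{-8\Omega^2}$,
\[
f(\bar\kappa_T)\le\bar v+\Big(1+\frac{2\Omega}{\sqrt{\ln(M)N(1-\alpha)^2}}\Big)\epsilon=\bar v+\epsilon+\gamma .
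\]
On this event $\bar\kappa_T/\|\bar\kappa_T\|_1$ is an $(\epsilon+\gamma)$-least favorable distribution.
\end{thm}
\begin{proof}See Section \ref{app:lfd}.\end{proof}

\subsection{Nearly Optimal Tests}

ABMQST call a test nearly optimal when its size exceeds $\alpha$ by at most a given factor and its power falls short of $\bar v$ by at most a given amount. The next result gives the bounds of their Theorem 3, in which each inequality has failure probability $e^{-\Omega^2}$. As there, the size bound contains a term that is observed during the run.

\begin{thm}\label{thm:test}
Under \eqref{eq:tuning}, each of the $M+1$ inequalities
\begin{align}
\int\bar\varphi_Tf_m\,d\nu&\le\alpha\Big(1+\epsilon+\gamma-\frac1T\sum_{t=1}^T\G_t^\top\kappa_t\Big),\qquad m=1,\dots,M,\label{eq:size}\\
\int\bar\varphi_T\,g\,d\nu&>\bar v-\epsilon-\gamma\label{eq:power}
\end{align}
fails with probability at most $e^{-32\Omega^2}$. All of them hold together with probability at least $1-(M+1)e^{-32\Omega^2}$.
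\end{thm}
\begin{proof}See Section \ref{app:test}.\end{proof}

\begin{remark}\label{rem:alpha}
Some restriction on $\alpha$ is necessary. Take $\alpha=0.9$, $M=4$, $\epsilon=0.3$, and $g=(f_1+\dots+f_4)/4$. Then $M>e/\alpha$, and the choice of ABMQST is $T=1$. The test $\bar\varphi_T$ is the indicator of $\{g>g/0.9\}$, so its power is zero. The constant test shows that $\bar v\ge0.9$. Hence \eqref{eq:power} fails in every run once $N$ is large enough that $\gamma<0.6$.
\end{remark}

\section{Illustrative Example}\label{sec:example}

ABMQST run the routine in a Gaussian location model with $\alpha=\epsilon=0.1$, $M=200$, and $N=1$. In each epoch they shift a single normal draw to all $200$ null means, a form of dependence that our sampling assumption allows.

At confidence $90\%$, their theorem gives the tolerance $\epsilon+\gamma\approx0.247$. Theorem \ref{thm:lfd} reaches the same confidence with $8\Omega^2=\ln10$, which gives about $0.152$. With $32\Omega^2=\ln2010$, Theorem \ref{thm:test} gives all $201$ size and power inequalities at once, with probability at least $90\%$ and tolerance about $0.147$.

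\section{Simultaneous Size and Power Guarantees}\label{sec:joint}

The wording of Theorem 3 in ABMQST can be read as placing \eqref{eq:size} and \eqref{eq:power} on one event of probability $1-e^{-\Omega^2}$. Their proof does not take the union over the $M+1$ events that this reading requires. Our bounds leave room for it in two cases.

\begin{prop}\label{prop:joint}
Assume \eqref{eq:tuning} and one of the following conditions:
\[
\text{(i) }\ln(M+1)\le31\,\Omega^2;\qquad\qquad
\text{(ii) }\alpha\le1/10\text{ and }\epsilon\le1 .
\]
Then, with probability at least $1-e^{-\Omega^2}$, inequality \eqref{eq:size} holds for all $m$ and \eqref{eq:power} holds.
\end{prop}
\begin{proof}See Appendix \ref{app:joint}.\end{proof}

At confidence $90\%$, condition (i) permits every $M<10^{31}$. Condition (ii) covers the usual significance levels for all $M$, $N$, and $\Omega$ allowed by \eqref{eq:tuning}. When neither holds, we prove only the joint probability in Theorem \ref{thm:test}, and we leave the stronger reading open. Theorem \ref{thm:lfd} is not affected by this issue.

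\section{Conclusion}\label{sec:conclusion}

The guarantees of ABMQST follow from two telescoping sums and one tail bound. Keeping track of the mass that the routine discards handles its intermittent renormalization directly, so that the general theory of mirror descent is not needed.

\appendix

\section{Proofs of Main Results}\label{app:main}

Sums over $t$ run from $1$ to $T$, and sums over $m$ from $1$ to $M$.

\subsection{Proof of Lemma \ref{lem:dual}}\label{app:dual}

Since $L(\varphi,\kappa)=\int\varphi\,(g-\sum_m\kappa_mf_m)\,d\nu+\alpha\|\kappa\|_1$, the test $\varphi_\kappa$ maximizes it pointwise, and
\[
f(\kappa)=\int\Big(g-\sum_m\kappa_mf_m\Big)_+d\nu+\alpha\|\kappa\|_1 .
\]
This function is convex and Lipschitz. It equals $1$ at the origin and exceeds $1$ outside the compact set $\X$, so it attains its infimum in $\X$. \qed

\subsection{Proof of Theorem \ref{thm:update}}\label{app:update}

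For a strictly positive vector $y$, let $H(\kappa)=\sum_m\kappa_m(\ln(\kappa_m/y_m)-1)$ and $c=1/\max\{1,\alpha\|y\|_1\}$. The function $H$ is strictly convex, with gradient $(\ln c)\one$ at $cy\in\X$. For $\kappa\in\X$ we have $(\ln c)\one^\top(\kappa-cy)\ge0$, because either $\ln c=0$, or $\ln c<0$ and $\one^\top cy=1/\alpha$. So $cy$ is the unique minimizer of $H$ over the positive vectors in $\X$. Now $\Phi$ is $H$ with $y=\one/e$, and \eqref{eq:prox} is $H$ plus a constant with $y_m=\kappa_{t,m}e^{-\eta\G_{t,m}}$. \qed

\subsection{Proof of Lemma \ref{lem:mass}}\label{app:mass}

Rescale by setting $w_t=\alpha\kappa_t$, $u=\alpha\kappa$, $x_t=-\eta\G_t$, and $b=\eta(1-\alpha)$. By \eqref{eq:tuning}, we have $|x_{t,m}|\le b$, $Tb^2\ge\ln M\ge1$, and $\alpha\eta\epsilon=2b^2$. The claim becomes
\begin{equation}\label{eq:goal}
\sum_t(u-w_t)^\top x_t\le2Tb^2 .
\end{equation}
Each summand is at most $2b$, so we may assume $b\le1$.

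Let $s_t=\|w_t\|_1\le1$ be the mass held in epoch $t$, and let $d_t=(\sum_mw_{t,m}e^{x_{t,m}}-1)_+$ be the mass discarded. Theorem \ref{thm:update} says that $w_{1,m}=1/M$ and
\begin{equation}\label{eq:update}
(1+d_t)\,w_{t+1,m}=w_{t,m}\,e^{x_{t,m}} .
\end{equation}

\emph{In levels.} Sum \eqref{eq:update} over $m$. The left side becomes $s_{t+1}+d_t$, because $s_{t+1}=1$ whenever $d_t>0$. Subtracting $s_t$ and summing over $t$ gives the net mass created:
\begin{equation}\label{eq:levels}
A\equiv\sum_t\sum_mw_{t,m}\big(e^{x_{t,m}}-1\big)=(s_{T+1}-1)+\sum_td_t .
\end{equation}

\emph{In logarithms.} Take logarithms in \eqref{eq:update} and sum over $t$. Using $w_{T+1,m}\le s_{T+1}$ and $\ln y\le y-1$, we get for every $m$
\begin{equation}\label{eq:logs}
\sum_tx_{t,m}=\ln M+\ln w_{T+1,m}+\sum_t\ln(1+d_t)\le\ln M+A .
\end{equation}

By \eqref{eq:levels}, $A\ge-1$, so $\ln M+A\ge0$. As $u\ge0$ and $\|u\|_1\le1$, it follows from \eqref{eq:logs} that $\sum_tu^\top x_t\le\ln M+A$. Applying $e^x-1\le x+x^2$, valid for $|x|\le1$, to the definition of $A$ gives
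\begin{equation}\label{eq:regret}
\sum_t(u-w_t)^\top x_t\le\ln M+\sum_t\sum_mw_{t,m}x_{t,m}^2 .
\end{equation}
Each of the two terms on the right is at most $Tb^2$, which proves \eqref{eq:goal}. \qed

\subsection{Proof of Lemma \ref{lem:tail}}\label{app:tail}

By scaling, take $K=1$. If $\xi$ is Bernoulli with mean $p$, the function $\theta\mapsto\ln\E e^{\theta(\xi-p)}$ and its derivative vanish at zero. Its second derivative is $q(1-q)\le1/4$, where $q=pe^\theta/(1-p+pe^\theta)$, so the function is at most $\theta^2/8$. Given $\F_{t-1}$, each $\Delta_{t,m}$ is an average of $N$ independent centered Bernoulli variables. Hence
\[
\E\big[e^{\theta\Delta_{t,m}}\mid\F_{t-1}\big]\le e^{\theta^2/(8N)}\qquad\text{for all }\theta\in\R .
\]
The vector $h_t$ is a convex combination of $0$ and the $\pm\ev_m$, with $\F_{t-1}$-measurable coefficients. By convexity of the exponential, the same bound holds with $h_t^\top\Delta_t$ in place of $\Delta_{t,m}$. Conditioning successively gives $\E\exp(\theta\sum_th_t^\top\Delta_t)\le e^{T\theta^2/(8N)}$. Apply Markov's inequality with $\theta=4Nr$. \qed

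\subsection{Proof of Theorem \ref{thm:lfd}}\label{app:lfd}

The function $L(\varphi_{\kappa_t},\cdot)$ is affine with slope $\alpha\one-p_t=\G_t+\Delta_t$. So for any $\kappa\in\X$,
\[
f(\kappa_t)=L(\varphi_{\kappa_t},\kappa_t)=L(\varphi_{\kappa_t},\kappa)+(\G_t+\Delta_t)^\top(\kappa_t-\kappa).
\]
Average over $t$, and use the convexity of $f$ and Lemma \ref{lem:mass}:
\begin{equation}\label{eq:master}
f(\bar\kappa_T)\le L(\bar\varphi_T,\kappa)+\epsilon+\frac1T\sum_t(\kappa_t-\kappa)^\top\Delta_t .
\end{equation}
Take $\kappa=\kappa^*$, so that $L(\bar\varphi_T,\kappa^*)\le f(\kappa^*)=\bar v$. By Lemma \ref{lem:tail} with $K=2/\alpha$ and by \eqref{eq:gamma}, the last term is at least $\gamma$ with probability at most $\exp(-\alpha^2\gamma^2NT/2)\le e^{-8\Omega^2}$. \qed

\subsection{Proof of Theorem \ref{thm:test}}\label{app:test}

Put $Z_0=\frac1T\sum_t\kappa_t^\top\Delta_t$ and $Z_m=-\frac1{\alpha T}\sum_t\Delta_{t,m}$. Taking $\kappa=\ev_m/\alpha$ in Lemma \ref{lem:mass} gives
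\begin{equation}\label{eq:sizepath}
\frac1\alpha\int\bar\varphi_Tf_m\,d\nu=\frac1{\alpha T}\sum_t\hat p_{t,m}+Z_m\le1+\epsilon+Z_m-\frac1T\sum_t\G_t^\top\kappa_t .
\end{equation}
Taking $\kappa=0$ in \eqref{eq:master} gives
\begin{equation}\label{eq:powerpath}
\int\bar\varphi_T\,g\,d\nu\ge f(\bar\kappa_T)-\epsilon-Z_0\ge\bar v-\epsilon-Z_0 .
\end{equation}
By Lemma \ref{lem:tail} with $K=1/\alpha$ and by \eqref{eq:gamma}, we have $\Pr[Z_j\ge\gamma]\le e^{-32\Omega^2}$ for $j=0,\dots,M$. The last assertion of the theorem is the union bound. \qed

\section{Additional Results: Proof of Proposition \ref{prop:joint}}\label{app:joint}

Under (i) we have $(M+1)e^{-32\Omega^2}\le e^{-\Omega^2}$, so Theorem \ref{thm:test} applies directly.

Assume (ii). Then $M\ge28$ and $b=\eta(1-\alpha)\le\epsilon/18\le1/18$. Define
\[
r\equiv\frac1\alpha\sqrt{\frac{\Omega^2+\ln(M+1)}{2NT}}
\le\frac{\gamma}{4\sqrt2}+\frac{\epsilon}{2\sqrt2\,(1-\alpha)}\sqrt{\frac{\ln(M+1)}{\ln M}}
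\le\frac\gamma5+\frac{2\epsilon}5 .
\]
By Lemma \ref{lem:tail} and the union bound, $Z_j<r$ for all $j=0,\dots,M$ with probability at least $1-e^{-\Omega^2}$. We work on this event.

The definition of $\varphi_{\kappa_t}$ gives $\kappa_t^\top p_t\le\int\varphi_{\kappa_t}g\,d\nu\le1$. Also $(\hat p-\alpha)^2\le\alpha^2+(1-2\alpha)\hat p$ for $\hat p\in[0,1]$. Therefore
\[
\frac1T\sum_t\sum_m\kappa_{t,m}\G_{t,m}^2\le\alpha+(1-2\alpha)(1+Z_0)\le(1-\alpha)(1+r).
\]
Divide \eqref{eq:regret} by $\alpha\eta T$ and insert this bound. We find that Lemma \ref{lem:mass} holds on this event with $\epsilon'\equiv\epsilon/2+b(1+r)$ in place of $\epsilon$ on its right side. Hence \eqref{eq:sizepath} and \eqref{eq:powerpath} also hold with $\epsilon'$. Finally, for every $j$,
\[
\epsilon'+Z_j<\frac\epsilon2+b+(1+b)r
\le\frac\epsilon2+\frac\epsilon{18}+\frac{19}{18}\Big(\frac\gamma5+\frac{2\epsilon}5\Big)
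=\frac{44}{45}\,\epsilon+\frac{19}{90}\,\gamma<\epsilon+\gamma ,
\]
which gives \eqref{eq:size} and \eqref{eq:power}. \qed

\end{document}
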